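\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\CBayes}{\mathcal{C}_{\mathrm{Bayes}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ed}{\varepsilon_\delta}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Comparing Gaussian and von Mises--Fisher noise against all attacks: a sharp refinement threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradients in federated learning can be protected with Gaussian noise or with von Mises--Fisher (VMF) noise, whose parameters are not directly comparable. Biswas et al.\ ranked the two mechanisms by Bayes' capacity, which decides the comparison for one adversary: the one who has a uniform prior and must guess the secret exactly. We determine when the comparison holds for every adversary. On unit vectors in $\R^p$, the VMF mechanism with concentration $\kappa$ is an exact post-processing of the Gaussian mechanism with standard deviation $\sigma$ if and only if $\kappa$ is at most a threshold $\kappa^*(p,\sigma)$. We prove that $\kappa^*\sim c^*\sqrt p/\sigma$ when $p$ and $p\sigma^2$ tend to infinity, where $c^*\in[0.921,0.9225]$ is defined by an explicit differential equation. In that regime the two capacities become equal only at $\kappa\sim\sqrt p/\sigma$, so there is a window in which capacity favours VMF noise and some adversary gains more from it. We also prove that $\kappa^*\sim1/(4\sigma^2)$ when $p\sigma^2\to0$, and give explicit guarantees in finite dimension.
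\end{abstract}

\begin{IEEEkeywords}
refinement, Blackwell order, Bayes' capacity, metric privacy, reconstruction attacks
\end{IEEEkeywords}

\section{Introduction}

In private machine learning, the usual defence against reconstruction of training data is to perturb the gradients. Differentially private stochastic gradient descent (DP-SGD) does so with Gaussian noise~\cite{abadi}. An alternative from metric privacy perturbs the direction of the gradient with the von Mises--Fisher (VMF) mechanism~\cite{weggenmann,faustini}. Choosing between them requires a way to say that one leaks less than the other.

Biswas et al.~\cite{biswas} gave two such methods. They computed the R\'enyi privacy of the VMF mechanism and proved that it is monotone in the dimension and, for $\kappa\ge1$, in the concentration. They also identified reconstruction risk with Bayes' capacity and computed the capacity of both mechanisms, which gives a rule for deciding which is safer. As they explain, the resulting order may be reversed for a different attack. The relation that excludes any reversal is \emph{refinement}, and they expect it to be too demanding in most applications. Their companion paper~\cite{companion} leaves open how far the capacity order carries over to other criteria, such as mean-squared error. This leads to our question: \emph{for which parameters is one of the two mechanisms safer against every adversary?}

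We show that refinement holds on a large range of parameters, and find the boundary of that range asymptotically. In high dimension, VMF noise is safer against every adversary as soon as its log-capacity is at most $92\%$ of that of Gaussian noise. With $93\%$ the statement is false.

\medskip
\noindent\textbf{Key contributions:}
\begin{enumerate}
\item We characterise refinement between the two mechanisms by a family of inequalities, one for each solution of $\Delta v=v$ (Proposition~\ref{prop:criterion}). The capacity comparison is a single member of this family.
\item We determine the refinement threshold, with its leading constant, in high dimension and at low noise, and bound it explicitly in finite dimension (Theorem~\ref{th:main}). This is our main result. It gives the exact asymptotic margin by which a capacity comparison must hold to cover all adversaries (Corollary~\ref{cor:capacity}).
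\item We strengthen the monotonicity theorem of~\cite{biswas} from R\'enyi divergence to refinement, for all $\kappa>0$ (Proposition~\ref{prop:vmf}). We deduce that equality of capacities marks the threshold for \emph{approximate} refinement in high dimension (Section~\ref{sec:approx}).
\end{enumerate}

\section{Related Work}

\emph{Gaussian versus VMF noise.} The VMF mechanism is due to Weggenmann and Kerschbaum~\cite{weggenmann}, and was compared experimentally with Gaussian noise in~\cite{faustini}. The closest works to ours are~\cite{biswas,companion}, described above. Other results bound reconstruction under a differential privacy guarantee~\cite{hayes,cairney}, or compare the $(\epsilon,\delta)$ guarantees of Gaussian noise and other spherical additive noise~\cite{wei}. We know of no earlier refinement relation between the Gaussian and VMF mechanisms on the sphere.

\emph{Refinement of privacy mechanisms.} Refinement is Blackwell's order on experiments~\cite{blackwell,torgersen}; see~\cite{alvim} for its role in information flow and~\cite{chatzi} for its application to differential privacy. For two secrets it is the order of trade-off functions~\cite{kaissis,fernandes}. Gonze et al.~\cite{gonze} recently established refinements between local privacy protocols on finite domains. In our problem a single post-processing has to work for a whole sphere of secrets, and pairwise comparisons do not provide one.

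\emph{Sources of the techniques.} The proof of our criterion adapts the classical separation and symmetrisation arguments for comparing experiments~\cite{blackwell,torgersen}. Proposition~\ref{prop:vmf} is a short consequence of the known description of the VMF law as an exit law of Brownian motion with drift, associated with Reuter and Kent; see~\cite{pitmanyor,wendel,gatto}. The finite-dimensional bound uses a three-spheres inequality, and its hypothesis is the analogue of the potential condition in Rost's embedding theorem~\cite{rost}. For the sharp constant we use a chain of Harnack inequalities in one direction. In the other we correct an approximate solution under an exponential weight, in the spirit of the methods of Carleman and H\"ormander. The work lies in choosing the balls and the weights so that the two bounds meet.

\section{The Privacy Model}\label{sec:model}

\subsubsection{Notation}
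Throughout, $p\ge2$, secrets lie on the unit sphere $\Sph$, and surface measures are normalised to have mass one. Logarithms are natural. Fix a unit vector $\ee$. A point $y\in\R^p$ has axial coordinate $z=y\cdot\ee$ and distance $s=|y-z\ee|$ from the axis. We write $B$ for standard Brownian motion, $t=\sigma^{-2}$ and $\nu=p/2-1$, and set
\[
\Psi(r)=\int_{\Sph}e^{r\,\ee\cdot u}\,du=\Gamma(\nu+1)(2/r)^\nu I_\nu(r).
\]
This function is increasing and satisfies $1\le\Psi(r)\le\min\{e^r,e^{r^2/2p}\}$. The last bound follows by comparing power series.

\subsubsection{The two mechanisms}

\begin{definition}[Gaussian and VMF mechanisms]
On input $x\in\Sph$, the mechanism $G_{p,\sigma}$ outputs a sample from $\mathcal N(x,\sigma^2I)$. The mechanism $V_{p,\kappa}$ outputs $u\in\Sph$ with density $e^{\kappa x\cdot u}/\Psi(\kappa)$.
\end{definition}

Multiplying by $t$, we identify the Gaussian output with $B_t+tx$. Its density with respect to the law of $B_t$ is $e^{x\cdot y-t/2}$. Hence the radius $R=|B_t+tx|$ has density $e^{-t/2}\Psi(r)$ with respect to the law of $|B_t|$, for every $x$. Given $R=r$, the direction has law $V_{p,r}(x)$.

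The Bayes' capacity of a mechanism is the integral of the supremum of its output densities~\cite{biswas}. Thus
\begin{equation}\label{eq:cap}
\CBayes(G_{p,\sigma})=e^{-t/2}\,\E e^{|B_t|},\qquad \CBayes(V_{p,\kappa})=e^\kappa/\Psi(\kappa).
\end{equation}

\begin{definition}[Refinement]
For mechanisms on the same secrets, $M\sqsubseteq M'$ means that there is a Markov kernel $\Pi$, independent of the secret, such that $M'=M{\cdot}\Pi$.
\end{definition}

If $M\sqsubseteq M'$, any attack on $M'$ can be run on $M$ with the same outcome distribution. So $M'$ is at least as safe for every prior and every gain or loss function, including mean-squared error. It also inherits every $(\epsilon,\delta)$, R\'enyi and trade-off guarantee of $M$.

\subsection{Refinement within the VMF family}

\begin{proposition}\label{prop:vmf}
Let $p\le p'$ and $0<\kappa'\le\kappa$. Then $V_{p,\kappa}\sqsubseteq V_{p',\kappa'}$ on the secrets $\Sph\subseteq\mathbb S^{p'-1}$.
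\end{proposition}

Appendix~\ref{app:model} contains the proof. Applying data processing to two antipodal secrets gives both parts of~\cite[Theorem~1]{biswas}, without the restriction $\kappa\ge1$.

\section{Privacy Against All Attacks}\label{sec:main}

\subsection{A criterion for refinement}

Let $\mathcal H$ be the space of smooth real solutions of $\Delta v=v$ on $\R^p$ with $|v(y)|\le Ce^{C|y|}$ for some $C$. It contains $\Psi(|y|)$ and the likelihoods $e^{x\cdot y}$, $x\in\Sph$. Put
\[
n_v(r)=\min_{|y|=r}v(y),\qquad N_v(r)=n_v(r)/\Psi(r).
\]
The function $N_v$ is continuous. It is non-increasing, by the maximum principle applied to $v-N_v(r)\Psi(|\cdot|)$ in the ball of radius $r$.

\begin{proposition}\label{prop:criterion}
We have $G_{p,\sigma}\sqsubseteq V_{p,\kappa}$ if and only if
\begin{equation}\label{eq:criterion}
e^{-t/2}\,\E\,n_v(|B_t|)\le N_v(\kappa)\qquad\text{for all }v\in\mathcal H.
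\end{equation}
If refinement fails, some adversary with a finitely supported prior and a bounded gain function gains strictly more from $V_{p,\kappa}$ than from $G_{p,\sigma}$.
\end{proposition}

The proof is in Appendix~\ref{app:criterion}. The left side of~\eqref{eq:criterion} equals $\E N_v(R)$. For $v(y)=-e^{z}$, the inequality says precisely that $\CBayes(V_{p,\kappa})\le\CBayes(G_{p,\sigma})$.

\subsection{The critical constant}

For $r>0$ let $J(r)=\frac12(r^2-1)-\log r$, and for $r\ge0$ let $J_+(r)=J(\max\{r,1\})$. For $0\le r<1$ and $k\ge1$ let
\[
b_k=k+\frac1k,\qquad W(r,k)=\frac12\Big[k^2-\log\big((k^2+1)^2-k^2r^2\big)\Big].
\]
We have
\begin{equation}\label{eq:dW}
\partial_rW=\frac r{b_k^2-r^2},\qquad \partial_kW=\frac{(k^2-1)(k^2+1-r^2)}{k\,(b_k^2-r^2)}.
\end{equation}
So $W$ increases in both arguments. Moreover $W(r,1)<0$, and $W(r,k)\to\infty$ as $k\to\infty$.

\begin{definition}[Critical constant]\label{def:c}
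For $c\in(0,1)$, let $k_0>1$ be the root of $W(c,k_0)=0$. Solve
\begin{equation}\label{eq:ode}
\frac{dr_k}{dk}=-(k^2-1)\Big(1-\frac{r_k^2}{k^2+1}\Big),\qquad r_{k_0}=c,
\end{equation}
for $k\ge k_0$, until the decreasing function $r_k$ reaches $0$. Define $w_c$ on $[0,c]$ by $w_c(r_k)=W(r_k,k)$, and set
\[
c^*=\sup\{c\in(0,1):\ w_c(r)<J(r)\text{ for all }r\in(0,c]\}.
\]
\end{definition}

\subsection{The refinement threshold}

\begin{theorem}[Refinement threshold]\label{th:main}
For every $p\ge2$ and $\sigma>0$ there is a finite $\kappa^*=\kappa^*(p,\sigma)$ such that
\[
G_{p,\sigma}\sqsubseteq V_{p,\kappa}\iff\kappa\le\kappa^*.
\]
The reverse relation $V_{p,\kappa}\sqsubseteq G_{p,\sigma}$ never holds. Furthermore:
\begin{enumerate}
\item[$(i)$] If $p\to\infty$ and $p\sigma^2\to\infty$, then
\[
\kappa^*=(c^*+o(1))\frac{\sqrt p}{\sigma},\qquad\text{and}\qquad 0.921\le c^*\le0.9225.
\]
\item[$(ii)$] If $p\sigma^2\to0$, then $\kappa^*=(1+o(1))/(4\sigma^2)$.
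\item[$(iii)$] Always $\kappa^*\ge1/(4\sigma^2)-1$. If $p\ge10$, then also $\kappa^*\ge\sqrt{p/e}\,/\sigma$.
\end{enumerate}
\end{theorem}

The proof occupies Appendix~\ref{app:main}. The constant in $(i)$ arises as follows. Measure lengths in units of $\sqrt{pt}$, so that $|B_t|$ is near $r$ with probability about $e^{-pJ(r)}$. Normalise a candidate violation of~\eqref{eq:criterion} so that $n_v(c)=0$ and the negative part of $n_v$ has expectation one. This limits $v$ to be at least about $-e^{pJ_+}$. We show that $w_c(r)$ bounds the exponential size of such a solution at radius $r<c$, and that this bound is attained at the radii that matter. A violation appears when $w_c$ crosses $J$.

\section{Bayes' Capacity and Refinement}\label{sec:bayes}

\subsection{When a capacity comparison covers all adversaries}

\begin{corollary}\label{cor:capacity}
Let $p\to\infty$ and $p\sigma^2\to\infty$, and suppose that
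\[
\frac{\log\CBayes(V_{p,\kappa})}{\log\CBayes(G_{p,\sigma})}\longrightarrow c\in(0,\infty).
\]
Then $\kappa\sigma/\sqrt p\to c$. If $c<c^*$, then for large $p$ the VMF mechanism is at least as safe against every adversary. If $c>c^*$, then for large $p$ some adversary gains strictly more from it.
\end{corollary}

The proofs for this section are in Appendix~\ref{app:bayes}. For $c^*<c<1$, the capacity rule of~\cite{biswas} declares VMF noise safer, although the two mechanisms are incomparable under refinement.

\subsection{Approximate refinement}\label{sec:approx}

The failure in the window $c^*<c<1$ is exponentially small for gains in $[0,1]$. Say that $M$ \emph{simulates} $M'$ with error $\varepsilon$ if some post-processing of $M$ is within total variation distance $\varepsilon$ of $M'$ on every secret.

\begin{proposition}\label{prop:approx}
The mechanism $G_{p,\sigma}$ simulates $V_{p,\kappa}$ with error $\Pr[R<\kappa]$, and $V_{p,\kappa}$ simulates $G_{p,\sigma}$ with error $\Pr[R>\kappa]$. If $\kappa\le c\sqrt p/\sigma$ with $c<1$, the first error is at most $e^{-pJ(c)}$.
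\end{proposition}

In the regime of Corollary~\ref{cor:capacity}, $R\sigma/\sqrt p\to1$ in probability. So whenever $c\ne1$, the mechanism with larger capacity simulates the other with vanishing error. For this pair of mechanisms, the capacity order therefore carries over asymptotically to all uniformly bounded losses. This addresses the question in~\cite{companion}.

\subsection{Consequences for DP-SGD}

Refinement is preserved when both mechanisms are preceded by the same map from data to unit vectors. It also extends to adaptive training. In each round, add Gaussian noise to the normalised gradient, apply $\Pi$, and update the model with the result. By induction on the rounds, the post-processed transcript has exactly the law of the VMF algorithm. Hence, for $\kappa\le\kappa^*$, every guarantee that holds for adaptive unit-norm Gaussian queries, with any given sampling scheme, and is preserved by post-processing also holds for VMF noise. Normalisation is part of this statement: we do not compare VMF noise with Gaussian noise on unnormalised gradients.

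As an illustration, take $p=13{,}700$ and the fifteen pairs $(\kappa,\sigma)$ that~\cite{biswas} calibrates to equal $\epsilon$. Read $\sigma$ as the noise on a unit vector, as in their capacity formula, without the further division by the batch size made in their Algorithm~1. Theorem~\ref{th:main}$(iii)$ gives exact refinement for $(100,0.660)$, $(125,0.544)$ and $(150,0.461)$. All fifteen pairs have $\kappa\sigma/\sqrt p<0.79$, so the Gaussian mechanism simulates the VMF mechanism with error below $e^{-650}$.

\section{Conclusions}

On the sphere, VMF noise is an exact post-processing of Gaussian noise up to a threshold, which in high dimension is a fraction $c^*\approx0.92$ of the point where the capacities agree. Below it, the comparison holds for every prior and every notion of successful reconstruction.

Three questions remain. We have not found the leading constant when $p\sigma^2$ has a finite positive limit. Theorem~\ref{th:main}$(i)$ comes without a rate of convergence. Finally, the exact post-processing is obtained by duality, and we do not give an efficient algorithm for it.

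\appendices

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\subsection{Proof of Proposition~\ref{prop:vmf}}

Run Brownian motion in $\R^{p'}$ from $0$ with drift $x\in\Sph$. Let $\tau$ be the first time its projection to $\R^p$ has norm $\kappa$, and let $U$ be the direction of that projection at time $\tau$. Let $\tau'$ be the first time the full process has norm $\kappa'$, and let $U'$ be its direction then. We have $\tau'\le\tau<\infty$ almost surely.

By Girsanov's theorem, the path up to time $\tau$ has density $e^{\kappa x\cdot U-\tau/2}$ with respect to the driftless law. Under the driftless law, rotation invariance makes $U$ uniform and independent of $\tau$. Hence, with drift, $U\sim V_{p,\kappa}(x)$. Likewise $U'\sim V_{p',\kappa'}(x)$. The same density gives
\[
\Pr\nolimits_x[U'\in A\mid U]=\frac{\E_0[e^{-\tau/2}\mathbf 1_A(U')\mid U]}{\E_0[e^{-\tau/2}]}.
\]
This does not depend on $x$, and is the required kernel.\qed

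\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:criterion}}\label{app:criterion}

A kernel $\Pi$ witnesses refinement if and only if
\begin{equation}\label{eq:witness}
e^{-t/2}\,\E\Big[v(B_t)\int f(u)\,\Pi(B_t,du)\Big]=\frac1{\Psi(\kappa)}\int v(\kappa u)f(u)\,du
\end{equation}
for all $f\in C(\Sph)$ and all $v(y)=e^{x\cdot y}$ with $x\in\Sph$.

\emph{Necessity.} Averaging over the orthogonal group, we may assume that $\Pi$ is equivariant. We first extend~\eqref{eq:witness} to $v\in\mathcal H$. By separation of variables, the component of $v$ of spherical harmonic degree $l$ is $v_l(r\theta)=r^{-\nu}I_{\nu+l}(r)Y_l(\theta)$, for a spherical harmonic $Y_l$. By the Funk--Hecke formula, $v_l(y)$ is a constant multiple of $\int e^{x\cdot y}Y_l(x)\,dx$. So $v_l$ satisfies~\eqref{eq:witness}.

On each sphere about $0$, $|v_l|$ is at most a polynomial in $l$ times the maximum of $|v|$. Hence the Abel means $\sum_la^lv_l$, $0<a<1$, also satisfy~\eqref{eq:witness}. They are Poisson averages of $v$ over that sphere, so they are bounded by $Ce^{C|y|}$ and tend to $v$ as $a\uparrow1$. Dominated convergence gives~\eqref{eq:witness} for $v$.

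By equivariance, a sample from $\Pi(B_t,\cdot)$ is uniform and independent of $|B_t|$. If $f$ is a probability density, the left side of~\eqref{eq:witness} is therefore at least $e^{-t/2}\E n_v(|B_t|)$. Concentrating $f$ at a minimiser of $v(\kappa\,\cdot)$ proves~\eqref{eq:criterion}.

\emph{Sufficiency.} Kernels into the compact space $\Sph$, modulo null sets, form a convex weak$^*$ compact subset of the dual of $L^1(\mathrm{law}(B_t);C(\Sph))$. Each constraint~\eqref{eq:witness} is linear and weak$^*$ continuous. If refinement fails, finitely many constraints are already inconsistent. Separation in finite dimension then gives functions $v_u(y)=\sum_jf_j(u)e^{x_j\cdot y}$, with distinct $x_j$ and continuous $f_j$, such that
\begin{equation}\label{eq:sep}
e^{-t/2}\,\E\min_uv_u(B_t)>\frac1{\Psi(\kappa)}\int v_u(\kappa u)\,du.
\end{equation}
Here the left side is the minimum over kernels, attained by a measurable choice of minimiser.

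Consider the adversary with uniform prior on the $x_j$ and gain $C-f_j(u)$ for action $u$. By~\eqref{eq:sep}, this adversary does strictly better with VMF noise. Finally, let $v(y)=\int v_{O\ee}(Oy)\,dO$, with Haar probability measure on the orthogonal group. Then $v\in\mathcal H$ and $v(\kappa\ee)=\int v_u(\kappa u)\,du$. Also $n_v(r)$ is at least the average of $\min_uv_u$ on the sphere of radius $r$. So $v$ violates~\eqref{eq:criterion}.\qed

\subsection{Existence of the threshold and parts $(ii)$, $(iii)$ of Theorem~\ref{th:main}}

Each $N_v$ is continuous and non-increasing, so the values of $\kappa$ satisfying~\eqref{eq:criterion} form a closed interval starting at $0$. Taking $v=e^z$ and using $\E e^{-|B_t|}\ge e^{-\sqrt{pt}}$ shows that all of them satisfy
\begin{equation}\label{eq:crude}
\kappa+\log\Psi(\kappa)\le t/2+\sqrt{pt}.
\end{equation}
Thus $\kappa^*$ is finite. The likelihood ratios of $V_{p,\kappa}$ are at most $e^{2\kappa}$, and post-processing preserves this bound. Gaussian likelihood ratios are unbounded, which excludes the reverse relation.

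\emph{Part $(iii)$.} Let
\[
g(r)=\int_0^\infty a^{-p/2}e^{-a/2-r^2/2a}\,da,\qquad h=g/\Psi.
\]
The function $g(|y|)$ solves $\Delta v=v$ away from $0$, and $h$ is a decreasing bijection of $(0,\infty)$. Given two radii, choose constants $A_1,A_2$ so that $N_v=A_1+A_2h$ at both. The maximum principle for $v-A_1\Psi-A_2g$ gives $N_v\ge A_1+A_2h$ between them. So $N_v$ is a concave non-decreasing function of $h$. By Jensen's inequality, \eqref{eq:criterion} holds whenever $\E h(R)\le h(\kappa)$. Gaussian integration gives
\[
\E h(R)=e^{-t/2}\,\E g(|B_t|)=\int_t^\infty a^{-p/2}e^{-a/2}\,da.
\]

Suppose that $\kappa=t/4-1>0$. Restrict the integral defining $g(\kappa)$ to $[\kappa,\kappa+1]\subset(0,t]$, and use $\Psi(\kappa)\le e^\kappa$. This gives
\[
h(\kappa)\ge t^{-p/2}e^{-2\kappa-1/2}\ge2t^{-p/2}e^{-t/2}\ge\E h(R).
\]
Next let $p\ge10$ and $\kappa^2=pt/e$. The measure $a^{-p/2}e^{-\kappa^2/2a}da$ has mass $\Gamma(\nu)(2/\kappa^2)^\nu$ and, once normalised, mean $\kappa^2/(p-4)$. Hence
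\[
h(\kappa)\ge\Gamma(\nu)\Big(\frac2{\kappa^2}\Big)^\nu\exp\Big(-\frac{\kappa^2}{2(p-4)}-\frac{\kappa^2}{2p}\Big)\ge\frac{t^{-\nu}e^{-t/2}}\nu\ge\E h(R).
\]
The middle step uses $1+p/(p-4)<e$ and Stirling's bound $\Gamma(\nu+1)\ge((\nu+1)/e)^\nu$.

\emph{Part $(ii)$.} For each $\eta\in(0,1)$, the cap $\{u:\ee\cdot u\ge1-\eta\}$ has measure at least $e^{-C_\eta p}$, by the usual covering bound for the sphere. So~\eqref{eq:crude} gives $(2-\eta)\kappa^*\le t/2+\sqrt{pt}+C_\eta p$. If $p/t\to0$, then $\limsup\kappa^*/t\le1/4$. Part $(iii)$ supplies the matching lower bound.\qed

\subsection{Geometry and numerical bounds for part $(i)$}

The sphere with diameter $[-b\ee,r\ee]$, where $b>r\ge0$, has equation $(z-r)(z+b)+s^2=0$. On it, away from $r\ee$,
\begin{equation}\label{eq:sphere}
\frac{s^2}{|y-r\ee|^2}=\frac{|y+b\ee|^2}{(r+b)^2}=\frac{z+b}{r+b}=\frac{b^2-|y|^2}{b^2-r^2}.
\end{equation}
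Take $r<1$ and $b=b_k$ with $k>1$. The function
\[
X\longmapsto J_+(\sqrt X)+\frac12\log\frac{b^2-X}{b^2-r^2},\qquad r^2\le X<b^2,
\]
starts at $0$, decreases until $1+k^{-2}$, increases until $1+k^2$, and then decreases. Its value at $1+k^2$ is $W(r,k)$. Therefore, on this sphere,
\begin{equation}\label{eq:max}
\sup\Big(J_+(|y|)+\log\frac s{|y-r\ee|}\Big)=\max\{0,W(r,k)\}.
\end{equation}

Now follow a solution of~\eqref{eq:ode}, with primes on $r_k,b_k$ denoting $d/dk$. Equations~\eqref{eq:dW} and~\eqref{eq:ode} give
\begin{equation}\label{eq:slope}
w_c'(r_k)=-\frac1{r_k+b_k},\qquad b_k'-r_k'=\frac{b_k'\,k\,(b_k^2-r_k^2)}{b_k}>0.
\end{equation}
The relation $w=W(r,k)$ determines $k$ smoothly from $(r,w)$ when $w\ge0$. So all the $w_c$ solve one smooth differential equation, and their graphs do not meet. It follows that $w_c<w_{\tilde c}$ on $[0,c]$ when $c<\tilde c$. Consequently $w_c<J$ on $(0,c]$ for $c<c^*$, whereas for $c^*<c<1$ we have $w_c(\rho)>J(\rho)$ at some $\rho\in(0,c)$.

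Put $D_k(y)=(z-r_k)(z+b_k)+s^2$ and $\Omega_k=\{D_k<0\}$. Let $\zeta_k=(z_k,s_k)$ be the point of $\partial\Omega_k$, in the $(z,s)$ half-plane, with $|\zeta_k|^2=1+k^2$. By~\eqref{eq:sphere} and~\eqref{eq:slope},
\begin{gather}
-z_k=b_k-\frac{1+k^{-2}}{b_k-r_k},\qquad \partial_kD_k(y)=(b_k'-r_k')(z-z_k),\label{eq:envelope}\\
w_c(r_k)-J(|\zeta_k|)=\log\frac{s_k}{|\zeta_k-r_k\ee|}=\log\frac{|\zeta_k+b_k\ee|}{r_k+b_k}.\label{eq:contact}
\end{gather}
The expression for $-z_k$ increases in $k$ and decreases in $r_k$. Thus $z_k$ is strictly decreasing.

\begin{lemma}\label{lem:numbers}
We have $0.921\le c^*\le0.9225$. If $c\le0.923$ and $w_c(\rho)>J(\rho)$ with $\rho=r_{k_1}$, then for all $k\in[k_0,k_1]$,
\begin{equation}\label{eq:range}
0.8\le-z_k\le1.2\le s_k,\qquad 2.9\le|\zeta_k|^2\le4.
\end{equation}
\end{lemma}

\begin{proof}
Let $c\le0.923$. Since $W(0.923,1.39)<-0.003$, we have $k_0>1.39$ and $b_k>2.109$. By~\eqref{eq:slope},
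\[
w_c(r)\le\log\frac{c+2.109}{r+2.109}.
\]
Put $F(r)=(r+2.109)e^{J(r)}$. Then $w_c(r)\ge J(r)$ implies $F(r)\le c+2.109$. We have $(\log F)''\ge1$, $F(0.845)>3.03008$ and $|(\log F)'(0.845)|<10^{-3}$. Hence $\min F>3.03$, and $c^*\ge0.921$.

Take $c=0.9225$ and suppose that $w_c(0.85)<J(0.85)$. Since $J(0.85)<0.02377<W(0.85,1.49)$, we have $k<1.49$ and $b_k<2.162$ whenever $r_k\ge0.85$. Then $w_c(0.85)\ge\log(3.0845/3.012)>0.02378$, a contradiction. So $c^*\le0.9225$.

Finally, $F$ decreases on $(0,0.8]$ and $F(0.8)>3.037$. So $\rho>0.8$, and
\[
w_c(\rho)\le\log(3.032/2.909)<0.042<W(0.8,1.55).
\]
Thus $1.39<k<1.55$ and $0.8<r_k\le0.923$ on $[k_0,k_1]$. Now~\eqref{eq:envelope} gives $0.83<-z_k<1.19$, and $s_k^2=1+k^2-z_k^2>1.44$.
\end{proof}

\subsection{Rescaling and the Poisson kernel}

For the rest of this appendix, $p\to\infty$ and $t=o(p)$. Let $m=\sqrt{pt}=o(p)$, and replace $v(y)$ by $v(my)$. The equation becomes $\Delta v=m^2v$. The radius $Q=|B_t|/m$ satisfies $pQ^2\sim\chi_p^2$, so it has density $C_pr^{-1}e^{-pJ(r)}$ with $C_p\asymp\sqrt p$. At $\kappa=cm$, criterion~\eqref{eq:criterion} reads
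\begin{equation}\label{eq:scaled}
e^{-t/2}\,\E\,n_v(Q)\le n_v(c)/\Psi(cm).
\end{equation}

A ball with centre $o$ and fixed radius $\ell$ has harmonic Poisson kernel
\[
P(y,\xi)=\ell^{p-2}\,\frac{\ell^2-|y-o|^2}{|y-\xi|^p}.
\]
Its Poisson kernel for $\Delta-m^2$ is $P^m(y,\xi)=P(y,\xi)\,\E_y^\xi e^{-m^2\tau/2}$, where $\tau$ is the exit time of Brownian motion conditioned to exit at $\xi$. With $o=0$, the generator of the conditioned process gives
\[
\big(\tfrac12\Delta+\nabla\log P\cdot\nabla\big)|y-\xi|^2=-p-\frac{4\,y\cdot(y-\xi)}{\ell^2-|y|^2}\le-(p-2).
\]
Dynkin's formula yields $\E_y^\xi\tau\le4\ell^2/(p-2)$. By Jensen's inequality, uniformly in $y$ and $\xi$,
\begin{equation}\label{eq:poisson}
e^{-o(p)}P\le P^m\le P.
\end{equation}
We will also use that the polar angle $\theta$ of a uniform point on a sphere has density $C_p'\sin^{p-2}\theta$, with $C_p'\asymp\sqrt p$. If the centre is on the axis, then $\ell\sin\theta=s$.

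\subsection{The lower bound in part $(i)$}

Fix $0<c<c^*$, and suppose that solutions $v=v_p$ violate~\eqref{eq:scaled} along a sequence $p\to\infty$. Subtracting a multiple of $\Psi(m|y|)$ changes both sides equally. After doing so and rotating, we may assume that $n_v(c)=v(c\ee)=0$. Since $n_v(r)/\Psi(mr)$ is non-increasing, the positive part $n_v^+$ vanishes beyond $c$, and the negative part $n_v^-$ is non-decreasing.

The negative part is not identically zero, because a non-negative solution with a zero vanishes identically. Normalise so that $\E n_v^-(Q)=1$. The violation then says that
\begin{equation}\label{eq:violation}
\E\,n_v^+(Q)>1.
\end{equation}
Moreover, uniformly on bounded sets,
\begin{equation}\label{eq:negative}
v^-(y)\le1/\Pr[Q\ge|y|]\le e^{pJ_+(|y|)+o(p)}.
\end{equation}
Define $\omega(r)=\limsup_pp^{-1}\log\max\{1,v_p(r\ee)\}$, so that $\omega(c)=0$.

\emph{A Harnack step.} We claim that, for $0\le r<\tilde r\le c$ and $k>1$,
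\begin{equation}\label{eq:harnack}
\omega(r)\le\log\frac{\tilde r+b_k}{r+b_k}+\max\{\omega(\tilde r),W(\tilde r,k)\}.
\end{equation}
Use the ball with diameter $[-b_k\ee,(\tilde r+\delta)\ee]$, for small $\delta>0$. On its boundary, $|\xi-\tilde r\ee|^2/|\xi-r\ee|^2$ is a ratio of positive affine functions of the axial coordinate. It is less than one at the right pole, and is largest at the left pole. Put $L=(\tilde r+b_k)/(r+b_k)$. By~\eqref{eq:poisson},
\[
v(r\ee)\le\int P(r\ee,\cdot)\,v^+\le L^pe^{o(p)}\int P^m(\tilde r\ee,\cdot)\,v^+
\le L^pe^{o(p)}\Big(v(\tilde r\ee)+\int P(\tilde r\ee,\cdot)\,v^-\Big).
\]
By~\eqref{eq:negative} and the density of the polar angle, the last integral is at most
\[
e^{o(p)}\max_\xi\Big(e^{J_+(|\xi|)}\frac{s(\xi)}{|\xi-\tilde r\ee|}\Big)^{p-2}.
\]
Near $\tilde r\ee$ the expression in brackets is at most one. Away from that point it converges uniformly, as a function of the polar angle, when $\delta\to0$. Letting $p\to\infty$ and then $\delta\to0$, and using~\eqref{eq:max} and $\omega\ge0$, proves~\eqref{eq:harnack}.

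\emph{Iteration.} Apply~\eqref{eq:harnack} with $k$ chosen so that $r_k=\tilde r$. Then $W(\tilde r,k)=w_c(\tilde r)$, and~\eqref{eq:slope} gives
\[
(\omega(r)-w_c(r))^+\le(\omega(\tilde r)-w_c(\tilde r))^++O\big((\tilde r-r)^2\big).
\]
Sum over a partition of $[r,c]$ and let its mesh tend to zero. This gives $\omega\le w_c$ on $[0,c]$.

Since $J(r)\to\infty$ as $r\to0$, we have $\inf_{(0,c]}(J-w_c)>0$. Choose a partition $0=a_0<\dots<a_n=c$ so fine that $w_c(a_{i-1})<J(a_i)$ for every $i$. On $[a_{i-1},a_i]$, monotonicity of $n_v(r)/\Psi(mr)$ and the bound $\Psi(m)\le e^{t/2}$ give $n_v\le e^{t/2}v(a_{i-1}\ee)$. Chernoff's bound gives $\Pr[Q\le a_i]\le e^{-pJ(a_i)}$. Therefore
\[
\E\,n_v^+(Q)\le\sum_ie^{p(w_c(a_{i-1})-J(a_i))+o(p)}\longrightarrow0,
\]
contradicting~\eqref{eq:violation}. Hence $\liminf\kappa^*/m\ge c^*$.\qed

\subsection{A correction lemma}

For the upper bound we first build a solution outside an obstacle. The following lemma removes the obstacle at an affordable cost.

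\begin{lemma}\label{lem:correct}
Let $\zeta=(z_0,s_0)$ satisfy the bounds~\eqref{eq:range}, and fix $0<\eta\le0.1$. Let $f=f_p$ be a real $C^2$ function of $(z,s)$, supported in $\{|z-z_0|\le\eta,\ s\ge s_0-\eta\}$, with $|\partial_z^jf|\le1$ for $j\le2$. For large $p$ there is a continuous real $g$ with $(\Delta-m^2)g=f$ in distributions on $\R^p$, and
\[
|g(y)|\le\exp\Big(p\min\big\{J_+(|y|)-J(|\zeta|),\,C(1+|y|)\big\}+Cp\eta+o(p)(1+|y|)\Big).
\]
Here $C$ is absolute, and $o(p)$ does not depend on $y$.
\end{lemma}

\begin{proof}
\emph{Step 1: the weight.} Set
\[
q=|\zeta|^2-1,\quad a=\frac q{1+q},\quad\alpha=-az_0,\quad
\beta_0=\frac{\sqrt q\,(1+2as_0^2)}{\sqrt{1+4qs_0^2}},\quad\gamma_0=\alpha+i\beta_0.
\]
All square roots below have non-negative real part. Define
\[
\lambda(s)=\re\sqrt{\frac1{4s^2}-\gamma_0^2}-\frac1{2s},\qquad
\Lambda(y)=-\alpha(z-z_0)+\int_{s_0}^s\lambda.
\]
The identities $(1+2as_0^2)^2+4\alpha^2s_0^2=1+4qs_0^2$ and $q=a+\alpha^2+a^2s_0^2$ imply
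\begin{equation}\label{eq:positive}
\beta_0^2-\alpha^2-a=a^2s_0^2\Big(1-\frac{4qz_0^2}{1+4qs_0^2}\Big)>0,
\end{equation}
where we used $|z_0|\le s_0$. In particular $0\le\lambda\le|\gamma_0|\le C$, and $\lambda$ is bounded below by a positive constant on $[1,\infty)$. Hence $\Lambda(y)\le C(1+|y|)$.

For $A>0$ and $\re Z>0$, the number $\re\sqrt Z-A$ has the sign of $\re Z+(\operatorname{Im}Z)^2/(4A^2)-A^2$. Taking $Z=1-4\gamma_0^2s^2$ and $A=1+2as^2$ shows that $\lambda(s)-as$ has the sign of
\[
\frac{\beta_0^2-\alpha^2-a}{s^2}+\frac{4\alpha^2\beta_0^2}{(1+2as^2)^2}-a^2.
\]
By~\eqref{eq:positive}, this expression decreases in $s$ and vanishes at $s_0$. Thus $\int_{s_0}^s\lambda\le a(s^2-s_0^2)/2$ for all $s$. Also $-\alpha(z-z_0)\le a(z^2-z_0^2)/2$. The function $X\mapsto J_+(\sqrt X)$ is convex, with slope $a/2$ at $|\zeta|^2$. Hence
\begin{equation}\label{eq:peak}
\Lambda(y)\le\tfrac a2\big(|y|^2-|\zeta|^2\big)\le J_+(|y|)-J(|\zeta|).
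\end{equation}

\emph{Step 2: separation of variables.} For $\gamma=\alpha+i\beta$, $\beta\in\R$, put $\hat f(\beta,s)=\int e^{p\gamma(z-z_0)}f(z,s)\,dz$. Two integrations by parts give $|\hat f|\le Ce^{Cp\eta}/(1+\beta^2)$. With $n=(p-3)/2$ and $\mu^2=m^2-p^2\gamma^2$, we need a solution of
\begin{equation}\label{eq:radial}
\hat g''+\frac{2n+1}s\,\hat g'-\mu^2\hat g=\hat f
\end{equation}
that is regular at $s=0$. We will find one such that, uniformly in $\beta$,
\begin{equation}\label{eq:kernel}
|\hat g(\beta,s)|\le C\int_{s_0-\eta}^\infty\tilde s\,\exp\Big(p\int_{\tilde s}^s\lambda+o(p)|s-\tilde s|\Big)|\hat f(\beta,\tilde s)|\,d\tilde s.
\end{equation}
We use the fact that, for real $A$, the quantity $\re\sqrt{A^2-\gamma^2}$ is non-decreasing in $|\beta|$. This follows from
\begin{equation}\label{eq:mono}
2\big(\re\sqrt{A^2-\gamma^2}\big)^2=|A-\gamma|\,|A+\gamma|+A^2-\alpha^2+\beta^2.
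\end{equation}

\emph{Step 3: frequencies $|\beta|>\beta_0$.} Here $\re\mu^2>0$ by~\eqref{eq:positive}, so $|\arg\mu|<\pi/4$. Take the Green's function solution
\[
\hat g(\beta,s)=-\int\tilde s\,(\tilde s/s)^nI_n(\mu s_<)K_n(\mu s_>)\hat f(\beta,\tilde s)\,d\tilde s,
\]
where $s_<$ and $s_>$ are the smaller and larger of $s,\tilde s$. Olver's expansions~\cite{olver} state that, as $n\to\infty$, uniformly for $|\arg x|\le\pi/4$,
\[
I_n(nx)\sim\frac{e^{n\Xi(x)}}{\sqrt{2\pi n}\,(1+x^2)^{1/4}},\qquad
K_n(nx)\sim\sqrt{\frac\pi{2n}}\,\frac{e^{-n\Xi(x)}}{(1+x^2)^{1/4}},
\]
with $\Xi(x)=\sqrt{1+x^2}+\log\big(x/(1+\sqrt{1+x^2})\big)$. We have $\Xi'(x)=\sqrt{1+x^2}/x$ and $|1+x^2|\ge1$. Writing $L_\beta(s)=\re\sqrt{n^2/s^2+\mu^2}$, we obtain
\[
|I_n(\mu s_<)K_n(\mu s_>)|\le C\exp\Big(-\int_{s_<}^{s_>}L_\beta\Big)\le C\exp\Big(\int_{\tilde s}^sL_{\beta_0}\Big).
\]
The last step uses~\eqref{eq:mono} when $s<\tilde s$, and only non-negativity when $s\ge\tilde s$.

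Finally, $L_{\beta_0}(s)-n/s=p\lambda(s)+o(p)$ uniformly in $s>0$. Indeed, the left side divided by $p$ is the real part of $Ms/(A+\sqrt{A^2+Ms^2})$, with $(A,M)=(n/p,\,m^2/p^2-\gamma_0^2)$. This expression is jointly continuous for $s\in[0,\infty]$ and $(A,M)$ near its limit $(1/2,-\gamma_0^2)$. This proves~\eqref{eq:kernel} for these frequencies.

\emph{Step 4: frequencies $|\beta|\le\beta_0$.} Take the solution of~\eqref{eq:radial} that vanishes for $s\le s_0-\eta$. Only $s\ge1.1$ is relevant, and there $1/(2s)<0.46<0.52<\alpha$. So $\vartheta=\sqrt{1/(4s^2)-\gamma^2}$, chosen continuously in $s$, is bounded away from zero and has bounded derivative. Put $U=s^{n+1/2}\hat g$ and $F=s^{n+1/2}\hat f$. Then $U''=(p^2\vartheta^2+o(p^2))U+F$, uniformly in $s$ and $\beta$. The functions $Y_\pm=U'\pm p\vartheta U$ satisfy
\[
Y_\pm'=\pm p\vartheta Y_\pm+o(p^2)U+F.
\]
Let $Y=|Y_+|+|Y_-|$. Then $|U|\le CY/p$, and~\eqref{eq:mono} gives, almost everywhere,
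\[
Y'\le\Big(p\lambda+\frac p{2s}+o(p)\Big)Y+2|F|.
\]
Gr\"onwall's inequality, followed by division by $s^{n+1/2}=s^{p/2-1}$, proves~\eqref{eq:kernel}.

\emph{Step 5: inversion.} Since $\lambda$ is bounded, and bounded away from zero on $[1,\infty)$, inequality~\eqref{eq:kernel} implies
\[
|\hat g(\beta,s)|\le\frac1{1+\beta^2}\exp\Big(p\int_{s_0}^s\lambda+Cp\eta+o(p)(1+s)\Big).
\]
Define $g=\re\frac p{2\pi}\int e^{-p\gamma(z-z_0)}\hat g(\beta,s)\,d\beta$. Near the axis, each $\hat g$ is either zero or a multiple of $s^{-n}I_n(\mu s)$, and so is smooth on $\R^p$ there. The integral converges locally uniformly. Fubini's theorem and Fourier inversion give $(\Delta-m^2)g=f$ in distributions. We have $|g|\le\exp(p\Lambda+Cp\eta+o(p)(1+s))$, and Step~1 completes the proof.
\end{proof}

\subsection{The upper bound in part $(i)$}

Fix $c\in(c^*,0.923]$, and choose $\rho=r_{k_1}$ with $w_c(\rho)>J(\rho)$. Lemma~\ref{lem:numbers} applies. We construct a solution that violates~\eqref{eq:scaled}. Below, $\ed$ denotes positive quantities independent of $p$ that tend to zero with $\delta$. Inequalities involving $\ed$ hold for small fixed $\delta$ and all sufficiently large $p$. We identify subsets of the $(z,s)$ half-plane with the corresponding axially symmetric subsets of $\R^p$.

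\emph{Step 1: a barrier.} Let $j(z)$ be the inverse of $k\mapsto z_k$ on $[z_{k_1},z_{k_0}]$. Extend it continuously, by $k_1$ on the left and $k_0$ on the right. Define
\begin{gather*}
\Sigma=\{y:\ z_{k_1}\le z\le z_{k_0},\ s\ge s_{j(z)}\},\\
\varphi_k(y)=w_c(r_k)+\log\frac{r_k+b_k}{|y+b_k\ee|},\qquad
\varphi(y)=\min_{j(z)\le k\le k_1}\varphi_k(y),\qquad S=e^{(p-2)\varphi}.
\end{gather*}
The function $S$ is continuous with values in $(0,\infty]$, and is infinite only at $-b_{k_1}\ee$. By~\eqref{eq:slope},
\begin{equation}\label{eq:dphi}
\partial_k\varphi_k(y)=\frac{b_k'\,D_k(y)}{(r_k+b_k)\,|y+b_k\ee|^2}.
\end{equation}

We claim that $S$ is superharmonic outside $\Sigma$. Let $y\notin\Sigma$, and let $k$ attain the minimum defining $\varphi(y)$. If $k>j(z)$, or $k=k_1$, or $z>z_{k_0}$, the index $k$ remains admissible near $y$. Then the superharmonic function $e^{(p-2)\varphi_k}$ touches $S$ from above at $y$, so $S$ satisfies the super-mean-value inequality on small spheres about $y$. The remaining possibility is $k=j(z)<k_1$ with $z=z_k$ and $s<s_k$. In that case $D_k(y)<0$, and~\eqref{eq:dphi} contradicts minimality. This proves the claim.

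Choosing $k=k_0$ and $k=j(z)$ respectively, and using~\eqref{eq:contact}, we also have
\begin{equation}\label{eq:barrier}
\varphi(c\ee)\le0,\qquad\varphi(y)\le J(|\zeta_{j(z)}|)\ \text{ on }\Sigma,\qquad\varphi(\zeta_{k_1})=J(|\zeta_{k_1}|).
\end{equation}
Let $\Sigma_\delta$ be the closed $\delta$-neighbourhood of $\Sigma$. The middle inequality holds on $\Sigma_{3\delta}$ with an added $\ed$.

\emph{Step 2: a solution outside the obstacle.} Let $\tau$ be the first entrance time of Brownian motion into $\Sigma_\delta$, and set
\[
u(y)=\E_y\big[e^{-m^2\tau/2}S(B_\tau);\ \tau<\infty\big].
\]
This function is bounded and axially symmetric. It solves $\Delta u=m^2u$ outside $\Sigma_\delta$, and $0\le u\le S$ by optional stopping. We show that
\begin{equation}\label{eq:large}
u(y)\ge e^{p(w_c(\rho)-\ed)}\qquad\text{for }|y|\le\rho-\delta.
\end{equation}

The ball $\Omega=\Omega_{k_1}$ contains $\{|y|<\rho\}$, and $\overline\Omega$ meets $\Sigma$ only at $\zeta_{k_1}$. Indeed, for $y\in\Sigma$ we have $D_{j(z)}(y)=s^2-s_{j(z)}^2\ge0$, and $D_k(y)$ strictly increases for $k>j(z)$ by~\eqref{eq:envelope}. By compactness in the half-plane and~\eqref{eq:barrier}, $\varphi\ge J(|\zeta_{k_1}|)-\ed$ on $\Sigma_\delta\cap\overline\Omega$. A path that exits $\Omega$ through $\Sigma_\delta$ has first entered $\Sigma_\delta$ no later, at a point of $\overline\Omega$. Hence
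\[
u(y)\ge e^{p(J(|\zeta_{k_1}|)-\ed)}\int_{\partial\Omega\cap\Sigma_\delta}P^m(y,\xi)\,d\xi.
\]
Keep only those $\xi$ within distance $\delta$ of $\zeta_{k_1}$. Their axial coordinate $\tilde z$ is negative. By Jensen's inequality, the average of $|y-\xi|^{-p}$ over rotations of $\xi$ about the axis is at least
\[
\big(|y|^2+|\xi|^2-2z\tilde z\big)^{-p/2}\ge|\rho\ee-\xi|^{-p}.
\]
By~\eqref{eq:poisson} and the density of the polar angle, the integral is thus at least $e^{-p\ed}(s_{k_1}/|\zeta_{k_1}-\rho\ee|)^p$. Now~\eqref{eq:contact} gives~\eqref{eq:large}.

\emph{Step 3: removing the obstacle.} Let $\chi$ be the probability density on $\R^p$ proportional to $(1-|y|^2/\delta^2)_+^6$, and put $\tilde u=u*\chi$. Then
\begin{equation}\label{eq:smooth}
\tilde u\ge0,\qquad\tilde u(c\ee)\le e^{p\ed},\qquad\tilde u(y)\ge e^{p(w_c(\rho)-\ed)}\ \text{ for }|y|\le\rho-2\delta.
\end{equation}
The function $f=(\Delta-m^2)\tilde u$ is $C^2$, axially symmetric and supported in $\Sigma_{2\delta}$. For fixed $\delta$ and $l\le2$, the $L^1$ norm of $\partial_z^l(\Delta-m^2)\chi$ is at most polynomial in $p$. This follows by differentiating and using
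\[
\int(1-|y|^2)_+^2\,dy\Big/\int(1-|y|^2)_+^6\,dy=O(p^4).
\]
Since $u\le S$, we get $|\partial_z^lf(y)|\le e^{p(J(|\zeta_{j(z)}|)+\ed)}$.

Split $f$ with a smooth partition of unity in $z$, of mesh $\delta$. The number of pieces does not depend on $p$. Each piece, divided by $e^{p(J(|\zeta_k|)+\ed)}$ for a suitable $k\in[k_0,k_1]$, satisfies the hypotheses of Lemma~\ref{lem:correct} with $\zeta=\zeta_k$ and $\eta=\ed$. Summing the corrections gives $g$ with $(\Delta-m^2)g=f$ and
\[
|g(y)|\le\exp\Big(p\min\{J_+(|y|),\,C(1+|y|)\}+p\ed+o(p)(1+|y|)\Big).
\]
It follows that
\begin{equation}\label{eq:cost}
|g(c\ee)|\le e^{p\ed},\qquad\E\max_{|y|=Q}|g(y)|\le e^{p\ed}.
\end{equation}
For the second bound, split the range of $Q$ in three. On $[0,1]$ we have $J_+=0$. Between $1$ and a large fixed radius, the factor $e^{pJ}$ is cancelled by the density of $Q$. Beyond that radius, the linear bound applies and is dominated by the quadratic growth of $J$.

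\emph{Step 4: the violation.} The function $v=\tilde u-g$ solves $\Delta v=m^2v$ in distributions on all of $\R^p$. It is therefore smooth, and it has at most exponential growth. By~\eqref{eq:smooth} and~\eqref{eq:cost}, the right side of~\eqref{eq:scaled} is at most $e^{p\ed}$, whereas
\[
\E\,n_v(Q)\ge e^{p(w_c(\rho)-\ed)}\Pr[Q\le\rho-2\delta]-e^{p\ed}\ge e^{p(w_c(\rho)-J(\rho)-\ed)}-e^{p\ed}.
\]
Since $w_c(\rho)>J(\rho)$ and $t=o(p)$, inequality~\eqref{eq:scaled} fails for small $\delta$ and all large $p$. Thus $\limsup\kappa^*/m\le c$. Letting $c\downarrow c^*$ completes the proof of Theorem~\ref{th:main}.\qed

\section{Proofs for Section~\ref{sec:bayes}}\label{app:bayes}

\subsection{Proof of Corollary~\ref{cor:capacity}}

Jensen's inequality and Gaussian concentration give $\E|B_t|\le\log\E e^{|B_t|}\le\E|B_t|+t/2$. We have $\E|B_t|\sim\sqrt{pt}$ and $t=o(\sqrt{pt})$, so~\eqref{eq:cap} yields $\log\CBayes(G_{p,\sigma})\sim\sqrt{pt}$. The same asymptotics hold if the capacity is taken over the unit ball, as in~\cite{biswas} with radius one, because that capacity lies between $e^{-t/2}\E e^{|B_t|}$ and $\E e^{|B_t|}$.

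The function $\log\CBayes(V_{p,\kappa})=\kappa-\log\Psi(\kappa)$ is increasing and lies between $\kappa-\kappa^2/2p$ and $\kappa$. At $\kappa=a\sqrt{pt}$, for any fixed $a>0$, it is asymptotic to $a\sqrt{pt}$. By monotonicity, the hypothesis forces $\kappa/\sqrt{pt}\to c$. Theorem~\ref{th:main}$(i)$ and Proposition~\ref{prop:criterion} give the remaining claims.\qed

\subsection{Proof of Proposition~\ref{prop:approx}}

Given $R=r$, the direction of the Gaussian output has law $V_{p,r}(x)$. If $r\ge\kappa$, apply the kernel of Proposition~\ref{prop:vmf}, whose construction is measurable in $r$, to obtain an exact sample from $V_{p,\kappa}(x)$. Otherwise output an arbitrary point. The error is at most $\Pr[R<\kappa]$.

Conversely, given a VMF sample, draw $R$ independently; its law does not depend on $x$. If $R\le\kappa$, convert the sample to one from $V_{p,R}(x)$ and multiply by $R$. The error is at most $\Pr[R>\kappa]$.

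Finally, if $\kappa\le c\sqrt{pt}$, then $\Pr[R<\kappa]\le\Pr[\chi_p^2<c^2p]\le e^{-pJ(c)}$. The first inequality holds because a non-central chi-square variable stochastically dominates a central one, and the second is Chernoff's bound.\qed

\end{document}
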